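# Local polynomial smoothing for semi-functional partial linear regression with Gevrey operators: root-n threshold and minimax exponent

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the linear coefficient of the semi-functional partial linear model for an i.i.d. sample with bounded conditional moments of order larger than four. The known kNN theorems on its asymptotic normality and its law of the iterated logarithm require a small ball condition that fails, in the Hilbert norm, for every infinite-dimensional Gaussian curve. We construct one estimator that satisfies both limit theorems in two situations. The first is a weaker form of the known conditions. The second involves no small ball probability: the curves lie in a Hilbert space and are approximable at rate $J^{-s}$ in dimension $J$, with sub-Gaussian deviations; the regression operators are Gevrey of order $\gamma\ge1$; and $s>\max(1/4,\gamma-1)$. For Gaussian curves with eigenvalues of order $j^{-2s-1}$, this strict inequality is necessary, whatever the estimator. When $\gamma<1+s$ and the law of the curve has an unknown bounded density with respect to such a Gaussian law, the minimax exponent is $\min(1/2,2s)$, and the same estimator attains it.

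**Mathematics Subject Classification (2020).** 62G08, 62G20, 62R10, 62C20

**Keywords.** Functional data analysis, partial linear regression, local polynomial estimation, asymptotic normality, law of the iterated logarithm, minimax rate

## 1. Introduction

Semi-parametric models for functional data are meant to keep the parametric rate for the effects of interest while leaving the effect of a curve unspecified. The basic example is the semi-functional partial linear regression (SFPLR) model of Aneiros-Pérez and Vieu [1],
$$Y=X^T\beta+m(\xi)+\epsilon,$$
in which $X\in\mathbb R^p$, $\xi$ is a random curve and $m$ is an unknown operator. Asymptotic normality and the law of the iterated logarithm (LIL) for $\beta$ were obtained with kernel weights in [1], with kNN weights in [15], and with local linear kNN weights by Kedir, Benchikh, Naceri and Fetitah [13, Theorem 3.1].

These theorems rest on the small ball probability $\phi$ of the curve. For $\alpha$-Hölder operators and $k$ neighbours, [13] requires
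$$\sqrt n\log^2n/k\to0,\qquad \sqrt n\,\phi^{-1}(k/n)^\alpha\to0. \tag{1.1}$$
This forces $\phi(h)\ge h^\alpha$ along a sequence $h\to0$. In a Hilbert norm, a Gaussian curve of infinite rank has $\phi(h)=O(h^J)$ for every $J$. Brownian motion, for instance, is therefore not covered.

For covariates of finite dimension, Donald and Newey [7] showed that the bias of a projection estimator of $\beta$ is a product of two approximation errors. We use this principle. It leads to the condition that the smoothness exceed a quarter of the dimension; see [18, 20, 22] for related functionals, and [2] for the cost of an unknown design in variance estimation. That condition cannot hold in infinite dimension with finite smoothness.

In infinite dimension, finite smoothness gives slow rates for $m$ [17], whereas holomorphic operators can be approximated [10, 16] and learned [11, 21] at algebraic rates. One could insert such estimators in a debiasing procedure [4, 9], whose remainder involves their squared error. However, an approximation rate $N^{-s}$ with $N$ terms leads to a squared error of about $n^{-2s/(2s+1)}$. This route needs $s>1/2$, and Brownian motion has $s=1/2$.

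The objective of this article is to find how far the conclusions of [13, Theorem 3.1] extend. Under a moment condition, we prove them for a new estimator, together with an almost sure linear representation. They hold under a weaker form of (1.1). They also hold without any small ball condition, for curves of regularity $s$ and Gevrey operators of order $\gamma$, when $s>\max(1/4,\gamma-1)$. For Gaussian curves with polynomially decaying eigenvalues, no estimator extends this range, even to its boundary. For $\gamma<1+s$ and an unknown law of the curve, we also find the minimax exponent on both sides of $s=1/4$.

Section 2 defines the estimator. Section 3 contains the assumptions and the results, Section 4 applies them to standard processes, and Section 5 discusses their limits. The proofs are in the Appendix.

## 2. The model and its estimation

Let $(Y_i,X_i,\xi_i)$, $i\ge1$, be i.i.d. with
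$$Y_i=X_i^T\beta+m(\xi_i)+\epsilon_i,\qquad \mathbb E(\epsilon_i\mid X_i,\xi_i)=0. \tag{2.1}$$
The curves lie in a separable semi-metric space $(\mathcal F,d)$, where $d$ satisfies the triangle inequality. For $n\ge16$, put
$$\ell=\log n,\qquad N=\lceil n/\ell^2\rceil,\qquad M=\lceil e^{\ell/\log\ell}\rceil,\qquad j_0=\lceil \ell/(\log\ell)^3\rceil .$$
All ties below are broken by a fixed rule.

**Cells.** Following [8], let $c_1=\xi_1$, and let $c_{j+1}$ be a sample curve farthest from $\{c_1,\dots,c_j\}$. Call this largest distance $r_j$. Then $c_1,\dots,c_{j+1}$ are at mutual distances at least $r_j$. Assigning each sample curve to its nearest neighbour among $c_1,\dots,c_j$ gives a partition $\mathcal P_j$ into cells of radius at most $r_j$.

**Scores.** Suppose that $\mathcal F$ is a Hilbert space and that $d$ is its norm distance. Given orthonormal $e_1,\dots,e_J$, with $J\ge0$, let
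$$\rho_J=\max_{i\le n}\operatorname{dist}(\xi_i,\operatorname{span}(e_1,\dots,e_J)).$$
Let $e_{J+1}$ be the normalized residual of a curve attaining the maximum. Stop when $\rho_J=0$, and set all later $\rho_J$ to zero. The scores are $z_{ij}=\langle\xi_i,e_j\rangle$. A monomial $\prod_jz_{ij}^{\nu_j}$ receives the weight
$$w(\nu)=\prod_j\max(1,j/j_0)^{\nu_j}.$$
Among the monomials of degree at most $\ell$, retain the $\lfloor N/M\rfloor$ lightest ones, or all of them if there are fewer.

**Estimator.** Let $\mathcal V_n\subset\mathbb R^n$ be spanned by:

- the indicators of the cells of $\mathcal P_N$;
- in the Hilbert case, also the products of a retained monomial and the indicator of a cell of $\mathcal P_M$.

This space depends only on the curves, and $\dim\mathcal V_n\le2N$. Let $P$ be the orthogonal projection on $\mathcal V_n$, and let $Q=I-P$. With $\mathbf X$ the $n\times p$ matrix of covariates and $\mathbf Y$ the vector of responses, define
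$$\widehat\beta_n=(\mathbf X^TQ\mathbf X)^{-1}\mathbf X^TQ\mathbf Y, \tag{2.2}$$
and set $\widehat\beta_n=0$ if the matrix is singular. The construction uses neither the law of $\xi$ nor any smoothness index.

## 3. Asymptotic properties

Write $g(\xi)=(g_1(\xi),\dots,g_p(\xi))^T=\mathbb E(X\mid\xi)$ and $\eta=X-g(\xi)$. Put
$$\Sigma=\mathbb E(\eta\eta^T),\qquad V=\Sigma^{-1}\mathbb E(\epsilon^2\eta\eta^T)\Sigma^{-1}.$$
If $\mathbb E(\epsilon^2\mid X,\xi)=\sigma^2$, then $V=\sigma^2\Sigma^{-1}$, as in [13].

### 3.1. Technical assumptions

**(H1):** $\Sigma$ is positive definite, and $\mathbb E(|\epsilon|^r+|\eta|^r\mid\xi)\le C$ a.s. for some $r>4$.

**(H2):** The operators $m,g_1,\dots,g_p$ are $\alpha$-Hölder on a set $\mathcal S$ with $\mathbb P(\xi\in\mathcal S)=1$. There are $h_n>0$ such that $nh_n^{4\alpha}\to0$ and, for large $n$,
$$\inf_{x\in\mathcal S}\mathbb P(d(\xi,x)\le h_n)\ge \log^2n/n.$$

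**(H3):** $\mathcal F$ is a Hilbert space. There are $s,C_0>0$ and subspaces $S_J$ with $\dim S_J<J$ such that
$$\mathbb P\big(\operatorname{dist}(\xi,S_J)>C_0J^{-s}(1+u)\big)\le C_0e^{-Ju^2}\qquad(J\ge1,\ u\ge0).$$

**(H4):** Each $f\in\{m,g_1,\dots,g_p\}$ is infinitely Fréchet differentiable. For some $\gamma\ge1$ and $A,L>0$, the multilinear operator norms of its derivatives satisfy
$$\|D^kf(x)\|\le AL^k(k!)^\gamma e^{L\|x\|}\qquad(k\ge0,\ x\in\mathcal F).$$

**Comments on the assumptions:** (H2) and the pair (H3)–(H4) are alternatives. We read the function $\phi$ of [13] in the usual way, as a common lower bound, up to a constant, for the small ball probabilities on the support. Then the assumptions of [13, Theorem 3.1] imply (H1), and they imply (H2) with $h_n=\phi^{-1}(k/n)$. In comparison with (1.1), condition (H2) doubles the exponent $\alpha$ and allows $k=\log^2n$.

Condition (H3) only measures the regularity of the curves, and the spaces $S_J$ need not be known. Condition (H4) is Gevrey smoothness of order $\gamma$, the case $\gamma=1$ being analytic. Theorem 3.2 shows that a Hölder condition cannot replace it.

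### 3.2. Main results

The first result extends [13, Theorem 3.1].

**Theorem 3.1.** *Assume (H1) and one of the following:*

*(a) (H2);*

*(b) (H3) and (H4), with $s>\max(1/4,\gamma-1)$.*

*Then*
$$\widehat\beta_n-\beta=\frac1n\sum_{i=1}^n\Sigma^{-1}\eta_i\epsilon_i+o(n^{-1/2})\quad a.s. \tag{3.1}$$
*In particular,*

**(i):** $\sqrt n(\widehat\beta_n-\beta)\xrightarrow{\mathcal D}\mathcal N(0,V)$;

**(ii):** $\limsup_{n}\sqrt{n/(2\log\log n)}\,|\widehat\beta_{nj}-\beta_j|=V_{jj}^{1/2}$ *a.s., for $j=1,\dots,p$.*

For the converse results, let $\mu$ be a centered Gaussian law on a Hilbert space, with covariance eigenvalues $\lambda_j\asymp j^{-2s-1}$ in decreasing order and eigenvectors $\psi_j$. Every law with a bounded density with respect to $\mu$ satisfies (H3); see Section 4. Let $\mathcal G_{\gamma,L}$ be the Banach space of smooth operators with finite norm
$$\|f\|_{\gamma,L}=\sup_{k\ge0}\sup_x\frac{\|D^kf(x)\|}{L^k(k!)^\gamma}.$$
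A *normal model* is a model (2.1) with $p=1$ in which $\xi,\eta,\epsilon$ are independent, and $\eta,\epsilon$ are centered normal with unknown positive variances.

**Theorem 3.2.** *Let $\xi$ have the known law $\mu$, and let $\gamma\ge1$. Consider either of the following cases.*

*(a) $s\le1/4$, $L>0$ and $\delta_n=n^{-1/2}\exp(\frac s2\sqrt{\log n})$.*

*(b) $\gamma\ge1+s$, $\delta_n=n^{-a}$ for a given $a>0$, and $L$ is large enough. If $\gamma>1+s$, any $L>0$ is allowed.*

*For every sequence of estimators $\widetilde\beta_n$, there is a fixed normal model with $m,g\in\mathcal G_{\gamma,L}$ in which*
$$\mathbb P(|\widetilde\beta_n-\beta|>\delta_n)>1/3\quad\text{for infinitely many }n. \tag{3.2}$$
*Consequently, an estimator satisfying (i) in all normal models with $\xi\sim\mu$ and $m,g\in\bigcup_L\mathcal G_{\gamma,L}$ exists if and only if*
$$s>\max(1/4,\gamma-1).$$
*The same holds for (ii).*

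The last result shows that (2.2) keeps the best exponent below $s=1/4$ when the law of the curve is unknown. Let $\mathcal M$ be the set of normal models such that $|\beta|\le1$, $\|m\|_{\gamma,L}\le1$, $\|g\|_{\gamma,L}\le1$, both variances lie in $[1/4,4]$, and the law of $\xi$ has a density at most $2$ with respect to $\mu$.

**Theorem 3.3.** *Let $s>0$, $1\le\gamma<1+s$, $L>0$ and $\tau=\min(1/2,2s)$. Let $\delta>0$. Under (H1), (H3) and (H4), $\widehat\beta_n-\beta=O(n^{-\tau+\delta})$ a.s. Moreover,*
$$\sup_{\mathcal M}\mathbb P\big(|\widehat\beta_n-\beta|>n^{-\tau+\delta}\big)\to0,\qquad
\liminf_n\ \inf_{\widetilde\beta_n}\ \sup_{\mathcal M}\mathbb P\big(|\widetilde\beta_n-\beta|>n^{-\tau-\delta}\big)\ge\frac12 .$$

## 4. Application results

### 4.1. Curves

For $\xi\sim\mu$, take $S_J=\operatorname{span}(\psi_1,\dots,\psi_{J-1})$. Gaussian concentration gives
$$\mathbb P\Big(\operatorname{dist}(\xi,S_J)>\big(\textstyle\sum_{j\ge J}\lambda_j\big)^{1/2}+v\Big)\le e^{-v^2/(2\lambda_J)}, \tag{4.1}$$
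which implies (H3). A bounded density only changes $C_0$. In $L^2[0,1]$ we obtain the following.

- Brownian motion has $s=1/2$. Conclusions (i) and (ii) are attainable throughout the Gevrey class of order $\gamma$ exactly when $\gamma<3/2$.
- Fractional Brownian motion with Hurst index $H$ has $s=H$, by [3]. Throughout the class $\gamma=1$, they are attainable exactly when $H>1/4$.
- Every law on a bounded subset of the Hölder space $C^s[0,1]$, $0<s\le1$, satisfies (H3), by approximation with step functions. Theorem 3.1(b) needs no further information on such a law.

### 4.2. Operators

Condition (H4) holds with $\gamma=1$ for all continuous polynomials, which include the functional linear and quadratic models. By Cauchy's estimate, it also holds for every operator with a bounded holomorphic extension to a strip $\{x+iy:\|y\|<c\}$, such as $e^{-\|x\|^2}$ or $(1+\|x\|^2)^{-1}$.

## 5. Concluding remarks

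Parametric inference in the SFPLR model is possible with infinite-dimensional curves and without an index or additive structure, provided the operators are smooth enough. For the Gaussian laws considered here, Theorem 3.2 gives the exact range in the Gevrey scale.

Our positive results concern (2.2), and we claim nothing new about the estimator of [13]. They are asymptotic, and finite-sample behaviour is not examined. We have not determined the minimax exponent for a known design with $s<1/4$, nor for a fixed $L$ on the line $\gamma=1+s$.

## Appendix A. Proofs section

We write $|\cdot|$ for the Euclidean norm and $\|\cdot\|_{HS}$ for the Hilbert–Schmidt norm. For an operator $f$, put $\mathbf f=(f(\xi_i))_{i\le n}$. The constants $c,C$ may change from line to line.

### A.1. Stochastic terms

Let $Z_1,\dots,Z_n$ be independent and centered, with uniformly bounded moments of order $r>4$. For a fixed vector $a$ and a fixed matrix $B$, Whittle's inequalities [25] state that
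$$\mathbb E|a^TZ|^r\le C|a|^r,\qquad \mathbb E|Z^TBZ-\mathbb EZ^TBZ|^{r/2}\le C\|B\|_{HS}^{r/2}. \tag{A.1}$$
The Fuk–Nagaev inequality [19] states that
$$\mathbb P(|a^TZ|>u)\le Cu^{-r}\sum_i|a_i|^r+2e^{-cu^2/|a|^2}. \tag{A.2}$$
We also use decoupling [5]. If the $W_i$ are independent and $(W_i')$ is an independent copy, then for measurable $h_{ij}$ and a universal $C$,
$$\mathbb P\Big(\Big|\sum_{i\ne j}h_{ij}(W_i,W_j)\Big|>u\Big)\le C\,\mathbb P\Big(\Big|\sum_{i\ne j}h_{ij}(W_i,W_j')\Big|>u/C\Big). \tag{A.3}$$

**Lemma A.1.** *Let $\zeta_i$ be a fixed function of the $i$th observation, with $\mathbb E(\zeta_i\mid\xi_i)=0$ and $\mathbb E(|\zeta_i|^q\mid\xi_i)\le C$ for some $q>2$. If $a_n\in\mathbb R^n$ depends only on $\xi_1,\dots,\xi_n$, then*
$$\sum_{i\le n}a_{ni}\zeta_i=O\big(|a_n|\sqrt\ell+\max_i|a_{ni}|\,n^{1/q}\ell\big)\quad a.s.$$

**Proof.** Since $\mathbb E|\zeta_1|^q<\infty$, almost surely $\max_{i\le n}|\zeta_i|\le n^{1/q}$ for large $n$. The variables truncated at this level have conditional means $O(n^{1/q-1})$. These contribute $O(\max_i|a_{ni}|n^{1/q})$ to the sum. Given the curves, Bernstein's inequality bounds the centered truncated sum as claimed, outside an event of probability $2n^{-2}$. The Borel–Cantelli lemma concludes. □

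**Lemma A.2.** *Assume (H1), and let $\boldsymbol\eta\in\mathbb R^n$ collect one coordinate of the $\eta_i$. Then $\boldsymbol\eta^TP\boldsymbol\eta=O(N)$ and $\boldsymbol\eta^TP\boldsymbol\epsilon=o(\sqrt n)$ a.s.*

**Proof.** All probability bounds are conditional on the curves. If $0\le B\le I$ and $\operatorname{tr}B\le2N$, then $\|B\|_{HS}^2\le2N$. By (A.1), for a large constant $C_1$,
$$\mathbb P(Z^TBZ>C_1N)\le CN^{-r/4}. \tag{A.4}$$
This is summable in $n$, which proves the first claim.

Apply Lemma A.1 with $\zeta_i=\eta_i\epsilon_i$, $q=r/2$ and $a_{ni}=P_{ii}$. It shows that the diagonal part of $\boldsymbol\eta^TP\boldsymbol\epsilon$ is $O(\sqrt{N\ell}+n^{2/r}\ell)=o(\sqrt n)$.

Let $P^0=P-\operatorname{diag}P$, so that $\|P^0\|\le1$ and $\|P^0\|_{HS}^2\le2N$. By (A.3), it suffices to bound the tail of $\boldsymbol\eta^Ta$, where $a=P^0\boldsymbol\epsilon'$ and $\boldsymbol\epsilon'$ is a conditionally independent copy of $\boldsymbol\epsilon$. By (A.1), $\mathbb E\sum_i|a_i|^r\le Cn$. Use (A.4) with $B=(P^0)^2$, and then (A.2) given $a$. For every $\delta>0$,
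$$\mathbb P(|\boldsymbol\eta^Ta|>\delta\sqrt n)\le CN^{-r/4}+C\delta^{-r}n^{1-r/2}+2e^{-c\delta^2\ell^2}.$$
This is summable as well. □

### A.2. Approximation terms

Put $b(J)=C_0J^{-s}(1+2\sqrt{\ell/J})$, and define
$$E_n=\{\operatorname{dist}(\xi_i,S_J)\le b(J)\text{ for all }i,J\le n\}.$$
Under (H3), $\mathbb P(E_n^c)\le C_0n^{-2}$. Since $S_1=\{0\}$, we have $\max_i\|\xi_i\|\le b(1)$ on $E_n$.

**Lemma A.3.** *On $E_n$, for large $n$, $\rho_J\le Cb(J)$ for all $J\ge1$, and $r_M\le4b(j_0)$.*

**Proof.** The first part uses the determinant argument of [6]. Suppose that $\rho_{4J}>0$, so that $4J<n$. Project the curves selected at steps $2J+1,\dots,4J$ on the orthogonal complement of $e_1,\dots,e_{2J}$. The Gram matrix of these $2J$ vectors has determinant
$$\prod_{j=2J}^{4J-1}\rho_j^2\ge\rho_{4J}^{4J}.$$
Its trace is at most $2J\rho_{2J}^2$. Each vector lies within $b(J)$ of the projection of $S_J$, so the $J$ smallest eigenvalues have sum at most $2Jb(J)^2$. Applying the arithmetic–geometric mean inequality to each half of the spectrum gives
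$$\rho_{4J}^2\le2\rho_{2J}\,b(J).$$
This also holds if $\rho_{4J}=0$. With $B=2^{s+1/2}$, we have $b(J)\le Bb(2J)$ and $\rho_1,\rho_2\le b(1)$. Induction gives $\rho_J\le2B^3b(J)$ when $J$ is a power of two. Monotonicity then gives $\rho_J\le2B^4b(J)$ for all $J$.

Next, $b(1)/b(j_0)\le j_0^{s+1/2}$. The ball of radius $b(1)$ in $S_{j_0}$ is therefore covered by at most
$$(3j_0^{s+1/2})^{j_0}=\exp\{O(\ell/\log^2\ell)\}\le M$$
balls of radius $b(j_0)$. So $M$ balls of radius $2b(j_0)$ cover the sample. Two of $c_1,\dots,c_{M+1}$ lie in the same ball, whence $r_M\le4b(j_0)$. □

The next lemma uses a hyperbolic cross truncation, as is customary for holomorphic maps [10, 16].

**Lemma A.4.** *Assume (H3) and (H4) with $\gamma<1+s$, and let $0<s'<s$. There is $n_0$, depending only on $s'$ and the constants in these assumptions, such that on $E_n$, for $n\ge n_0$,*
$$|Q\mathbf f|\le n^{1/2-s'},\qquad f\in\{m,g_1,\dots,g_p\}.$$

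**Proof.** Choose $0<\delta<\min(s,1)$ with $(1-\delta)(s-\delta)>s'$, and put $T=n^{1-\delta}$.

*Counting.* Treat the first $2j_0$ exponents separately. For the others, use $\mathbf 1_{\{w\le T\}}\le(T/w)^{1+\delta}$. The number of monomials of degree at most $\ell$ and weight at most $T$ is then at most
$$(\ell+1)^{2j_0}T^{1+\delta}\prod_{j>2j_0}\big(1-(j_0/j)^{1+\delta}\big)^{-1}\le(\ell+1)^{2j_0}T^{1+\delta}e^{2j_0/\delta}=n^{1-\delta^2+o(1)}.$$
Since $N/M=n^{1-o(1)}$, all of them are retained for large $n$.

*Taylor expansion.* We have $b(j_0)=\ell^{-s+o(1)}$ and $b(1)=O(\sqrt\ell)$. Hence
$$\theta_n:=L(\ell+1)^{\gamma-1}b(j_0)\to0,\qquad A_n:=Ae^{Lb(1)}=n^{o(1)}.$$
For $k\le\ell+1$ and $\|x\|\le b(1)$, (H4) gives
$$\|D^kf(x)\|/k!\le A_n\big(\theta_n/b(j_0)\big)^k. \tag{A.5}$$
Let $\xi_i$ lie in the cell of $\mathcal P_M$ with centre $c$, and put $u=\xi_i-c$. Then $\|u\|\le4b(j_0)$. The Taylor polynomial of degree $\lfloor\ell\rfloor$ at $c$ approximates $f(\xi_i)$ within $A_n(4\theta_n)^{\lfloor\ell\rfloor+1}$. This tends to zero faster than any power of $n$.

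*Truncation.* Write $u=\sum_{l\ge0}u^{(l)}$. Here $u^{(0)}$ carries the coordinates on $e_j$ with $j\le j_0$, and $u^{(l)}$ carries those with $2^{l-1}j_0<j\le2^lj_0$. By Lemma A.3, $\|u^{(l)}\|\le C2^{-ls}b(j_0)$ for all $l\ge0$. Therefore
$$\sum_l2^{l(s-\delta)}\|u^{(l)}\|\le C_\delta b(j_0).$$
Expand the Taylor polynomial into terms $D^kf(c)[u^{(l_1)},\dots,u^{(l_k)}]/k!$, and keep those with $2^{l_1+\dots+l_k}\le T$. By (A.5), the discarded terms total at most
$$A_nT^{-(s-\delta)}\sum_{k\ge1}(C_\delta\theta_n)^k\le n^{-(1-\delta)(s-\delta)+o(1)}.$$

The kept terms are combinations of monomials in $z_{ij}-\langle c,e_j\rangle$, of degree at most $\ell$ and weight at most $T$. Their coefficients depend only on the cell. Expanding these monomials in the $z_{ij}$ increases neither degree nor weight. We have thus found a vector of $\mathcal V_n$ within $n^{-s'}$ of $\mathbf f$ in every coordinate. □

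**Proof. (Theorem 3.1)** Suppose that, almost surely for large $n$, $|Q\mathbf m|$ and all $|Q\mathbf g_j|$ are bounded by a deterministic $\Delta_n$. Write $\mathbf X=\mathbf g+\boldsymbol\eta$, where all three are now $n\times p$ matrices.

By Lemma A.1 with $q=r$, each of $\boldsymbol\eta^TQ\mathbf m$, $\mathbf g^TQ\boldsymbol\epsilon$ and $\mathbf g^TQ\boldsymbol\eta$ is almost surely
$$O(\Delta_nn^{1/r}\ell)=O(\Delta_n^2)+o(\sqrt n).$$
Since $Q$ is a projection, $\mathbf g^TQ\mathbf m$ and $\mathbf g^TQ\mathbf g$ are $O(\Delta_n^2)$. Lemma A.2 and the Hartman–Wintner LIL for $\sum\eta_i\eta_i^T$ now give, almost surely,
$$\begin{aligned}\mathbf X^TQ(\mathbf m+\boldsymbol\epsilon)&=\sum_{i\le n}\eta_i\epsilon_i+O(\Delta_n^2)+o(\sqrt n),\\ n^{-1}\mathbf X^TQ\mathbf X&=\Sigma+O(\ell^{-2}+\Delta_n^2/n).\end{aligned} \tag{A.6}$$
Moreover, $\widehat\beta_n-\beta=(\mathbf X^TQ\mathbf X)^{-1}\mathbf X^TQ(\mathbf m+\boldsymbol\epsilon)$, and $\sum\eta_i\epsilon_i=O(\sqrt{n\log\ell})$ a.s. Hence (3.1) holds whenever $\Delta_n^2=o(\sqrt n)$.

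In case (a), $r_N\le2h_n$ almost surely for large $n$. Otherwise the balls of radius $h_n$ around $c_1,\dots,c_{N+1}$ would be disjoint, with total mass at least $(N+1)\ell^2/n>1$. Approximation by constants on the cells of $\mathcal P_N$ allows $\Delta_n^2=Cnh_n^{2\alpha}=o(\sqrt n)$.

In case (b), $E_n$ holds for all large $n$ almost surely. Lemma A.4 with $1/4<s'<s$ allows $\Delta_n^2=n^{1-2s'}=o(\sqrt n)$.

Finally, (i) and (ii) follow from (3.1) by the central limit theorem and the Hartman–Wintner LIL. □

### A.3. Random operators

A *Gaussian field* will mean a finite sum $F=\sum_a\theta_af_a$, with fixed $f_a\in\mathcal G_{\gamma,L}$ and independent standard normal $\theta_a$. Its covariance is $K(x,x')=\sum_af_a(x)f_a(x')$. For a sample of curves, put $\mathbf K=(K(\xi_i,\xi_j))_{i,j}$. In this subsection, $\xi$ and $\xi'$ are independent with law $\mu$. The bounds on suprema follow the classical method for random polynomials [12].

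**Lemma A.5.** *Let $s\le1/4$ and $L>0$. For integers $q,J\ge1$, put $J_l=2^lJ$ and $\Lambda=\prod_{l=1}^qJ_l$. There is a Gaussian field $F$, with coefficient vector $\theta\in\mathbb R^\Lambda$, having the following properties. The constants in (a) and (b) do not depend on $q$ or $J$.*

*(a) $\mathbb E\|F\|_{1,L}\le C^qq^{-q/2}J^{1/2}\Lambda^s$.*

*(b) $\int F^2d\mu\le|\theta|^2/\Lambda$, $\ \mathbb EK(\xi,\xi')^2\le1/\Lambda$, and $\mathbb E(K(\xi,\xi)-1)^2\le Cq^2J^{-4s}$.*

*(c) Fix $q\ge2$ and let $J=\lceil n^{1/(q-1)}\rceil$. For $3n$ independent curves with law $\mu$, $\|\mathbf K-I\|\le J^{-s}$ with probability tending to one.*

**Proof.** Let $\Pi_l$ be the projection on $\operatorname{span}\{\psi_j:J_l<j\le2J_l\}$. These spaces are mutually orthogonal. Put $\Pi=\sum_{l\le q}\Pi_l$ and
$$y_l(x)=\big(\langle x,\psi_j\rangle/\sqrt{J_l\lambda_j}\big)_{J_l<j\le2J_l}.$$
Then $|y_l(x)|\le CJ_l^s\|\Pi_lx\|$, and the $y_l(\xi)$ are independent $\mathcal N(0,I/J_l)$ vectors. Let $\Theta$ be the $q$-linear form on $\prod_l\mathbb R^{J_l}$ whose coefficients are the entries of $\theta$. Define
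$$F(x)=e^{-q\|\Pi x\|^2}\,\Theta(y_1(x),\dots,y_q(x)).$$
Its covariance is
$$K(x,x')=e^{-q\|\Pi x\|^2-q\|\Pi x'\|^2}\prod_l y_l(x)^Ty_l(x').$$

(a) The unit sphere of $\mathbb R^{J_l}$ has a $1/(2q)$-net with at most $(5q)^{J_l}$ points. The multilinear norm $\|\Theta\|$ is at most twice the maximum of $|\Theta|$ on the product of these nets. Each value there is standard normal, so
$$\mathbb E\|\Theta\|\le C\sqrt{J_q\log(5q)}\le C^q\sqrt J.$$
The function $F$ extends to an entire function of finitely many coordinates. Put $R=e/L$, and consider $x+iv$ with $\|v\|\le R$. Let $a_l=\|\Pi_lx\|^2+\|\Pi_lv\|^2$ and $a=\sum_l a_l$. The exponential factor has modulus at most $e^{-qa+2qR^2}$. The multilinear factor has modulus at most
$$C^q\|\Theta\|\Lambda^s\prod_la_l^{1/2}\le C^q\|\Theta\|\Lambda^s(a/q)^{q/2}.$$
Since $\sqrt a\,e^{-a}\le1$, we get $|F(x+iv)|\le S:=C^q\|\Theta\|\Lambda^sq^{-q/2}$. Cauchy's estimate along real directions, with the polarization constant $k^k/k!\le e^k$, gives
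$$\|D^kF(x)\|\le e^kk!R^{-k}S=L^kk!\,S.$$
This proves (a).

(b) For the first two bounds, drop the exponential factors and use the independence of the $y_l(\xi)$. For the third, let $W=\prod_l|y_l(\xi)|^2$. Then $\mathbb EW=1$ and $\mathbb EW^2=\prod_l(1+2/J_l)\le e^{2/J}$. Also,
$$|K(\xi,\xi)-1|\le|W-1|+2q\|\Pi\xi\|^2. \tag{A.7}$$
Since $\mathbb E\|\Pi\xi\|^4\le3(\sum_{j>J}\lambda_j)^2\le CJ^{-4s}$ and $4s\le1$, the bound follows.

(c) We use [23, Theorem 5.62] in the following form. Let $v_1,\dots,v_{n'}$ be independent unit vectors in $\mathbb R^\Lambda$, with $2\le n'\le\Lambda$ and $\mathbb Ev_iv_i^T=I/\Lambda$. Their Gram matrix $\widetilde{\mathbf K}$ satisfies
$$\mathbb E\|\widetilde{\mathbf K}-I\|\le C\Big(\log n'\ \mathbb E\max_i\sum_{j\ne i}\widetilde K_{ij}^2\Big)^{1/2}.$$
Take $n'=3n$ and $v_i=\bigotimes_ly_l(\xi_i)/|y_l(\xi_i)|$. Note that $\Lambda\ge J^q\ge nJ$.

The inner product of two independent uniform unit vectors in $\mathbb R^{J_l}$ has $L^{2\ell}$ norm at most $C\sqrt{\ell/J_l}$. Hence
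$$\mathbb E\max_{i\ne j}\widetilde K_{ij}^2\le(9n^2)^{1/\ell}\|\widetilde K_{12}\|_{L^{2\ell}}^2\le C\ell^q/\Lambda.$$
It follows that $\mathbb E\|\widetilde{\mathbf K}-I\|\le C(\ell^{q+1}/J)^{1/2}$.

By (A.7), chi-square tail bounds and (4.1),
$$\max_i|K_{ii}-1|=O_{\mathbb P}\big(\sqrt{\ell/J}+J^{-2s}\big).$$
Since $K_{ij}=K_{ii}^{1/2}\widetilde K_{ij}K_{jj}^{1/2}$, we conclude that $\|\mathbf K-I\|=o_{\mathbb P}(J^{-s})$. □

**Lemma A.6.** *Let $s>0$ and $\gamma\ge1$. For each $J\ge1$, there is a Gaussian field with $K(x,x)=1$, $\mathbb EK(\xi,\xi')^2\le0.51^J$ and*
$$\mathbb E\|F\|_{\gamma,L}\le CJ\exp\{C(J^{1+s}/L)^{1/\gamma}\},$$
*where $C$ does not depend on $J$ or $L$.*

**Proof.** Let $z(x)=(\langle x,\psi_j\rangle/\sqrt{\lambda_j})_{j\le J}$, and define
$$F(x)=2^{-J/2}\sum_{\omega\in\{-1,1\}^J}\big(\theta_\omega\cos(\omega^Tz(x))+\theta'_\omega\sin(\omega^Tz(x))\big).$$
Then $K(x,x')=\prod_j\cos(z_j(x)-z_j(x'))$. So $K(x,x)=1$ and $\mathbb EK(\xi,\xi')^2=((1+e^{-4})/2)^J\le0.51^J$.

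Bernstein's inequality states that $\sup|h'|\le R\sup|h|$ for a trigonometric sum $h$ with real frequencies in $[-R,R]$. Thus $|\partial F/\partial z_j|\le\sup|F|$. It follows that $\sup|F|$ is at most twice the maximum of $|F|$ on a grid of the torus with $7J$ points per axis. Hence $\mathbb E\sup|F|\le CJ$.

Along a unit direction of $\mathcal F$, the frequencies are bounded by $R=(\sum_{j\le J}\lambda_j^{-1})^{1/2}\le CJ^{1+s}$. Repeated use of Bernstein's inequality gives $\|D^kF(x)\|\le R^k\sup|F|$. Finally,
$$(R/L)^k/(k!)^\gamma\le\exp\{\gamma(R/L)^{1/\gamma}\}.\qquad\square$$

### A.4. Threshold and minimax exponent

For positive definite matrices $A$ and $B$, the formula for the Gaussian Kullback divergence and Pinsker's inequality give
$$d_{TV}(\mathcal N(0,A),\mathcal N(0,B))\le2\|A^{-1/2}(B-A)A^{-1/2}\|_{HS}. \tag{A.8}$$

**Lemma A.7.** *Let $F_n$ be Gaussian fields with covariances $K_n$, and let $0<t_n\to0$. Suppose that*
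$$\sqrt{t_n}\,\mathbb E\|F_n\|_{\gamma,L}\to0,\qquad t_n^2\big\{n\mathbb E(K_n(\xi,\xi)-1)^2+n^2\mathbb EK_n(\xi,\xi')^2\big\}\to0. \tag{A.9}$$
*If $\delta_n=o(t_n)$, then every sequence of estimators satisfies (3.2) in some fixed normal model with $\xi\sim\mu$ and $m,g\in\mathcal G_{\gamma,L}$.*

**Proof.** These models are exactly those in which $(X,Y)^T$, given $\xi$, has law $\mathcal N(G(\xi),\Gamma)$, with $G\in\mathcal G_{\gamma,L}^2$ and $\Gamma$ positive definite. The correspondence is
$$\beta=\Gamma_{12}/\Gamma_{11},\qquad g=G_1,\qquad m=G_2-\beta G_1.$$
The pairs $(G,\Gamma)$ form an open subset of a Banach space. Consider the sets
$$\mathcal A_k=\{(G,\Gamma):\mathbb P(|\widetilde\beta_n-\beta|>\delta_n)\le1/3\text{ for all }n\ge k\}.$$
They are relatively closed, because $\beta$ is continuous and the law of each finite sample is continuous in total variation. If the lemma fails, they cover the parameter set. By Baire's theorem, some $\mathcal A_k$ then contains a ball. Denote its centre by $(G,\Gamma)$ and the corresponding coefficient by $\beta$.

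Take $u$ proportional to $(1,\beta+1)^T$, with $u^T\Gamma^{-1}u=1$. By (A.9), the random parameter
$$(G+\sqrt{t_n}F_nu,\ \Gamma-t_nuu^T)$$
lies in the ball with probability tending to one. Its coefficient is deterministic, and differs from $\beta$ by $t_nu_1^2/(\Gamma_{11}-t_nu_1^2)$. This exceeds $2\delta_n$ for large $n$. So the event $\{|\widetilde\beta_n-\beta|\le\delta_n\}$ has probability at least $2/3$ at the centre, and at most $1/3+o(1)$ under the mixture.

Now condition on the curves, and form $\Gamma^{-1/2}((X_i,Y_i)^T-G(\xi_i))$. The components along the unit vector $\Gamma^{-1/2}u$ have joint law $\mathcal N(0,I)$ at the centre. Under the mixture, their law is $\mathcal N(0,I+t_n(\mathbf K-I))$. In both cases the orthogonal components are standard normal and independent of them.

By (A.8), the total variation distance between the two laws of the sample is at most $2t_n\mathbb E\|\mathbf K-I\|_{HS}$. This tends to zero by (A.9), a contradiction. □

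**Proof. (Theorem 3.2)**

*Case (a).* Use Lemma A.5 with $J=2^q$, so that $\Lambda=2^{q^2+q(q+1)/2}$. Let $q$ be the smallest positive integer with $\Lambda\ge n2^q$. Then $nJ\le\Lambda\le16^qn$, and $\log J\sim(\tfrac23\ell\log2)^{1/2}$.

Put $t_n=n^{-1/2}J^s$. Then $t_n\to0$, and $\delta_n=o(t_n)$ because $(\tfrac23\log2)^{1/2}>1/2$. Since $\|\cdot\|_{\gamma,L}\le\|\cdot\|_{1,L}$ and $2s\le1/2$,
$$t_n(\mathbb E\|F\|_{\gamma,L})^2\le C^qq^{-q}n^{-1/2}\Lambda^{1/2}\le(4C)^qq^{-q}\to0.$$
It is the factor $q^{-q}$ that settles the boundary case $s=1/4$. The second expression in (A.9) is at most $Cq^2J^{-2s}+J^{2s-1}$, which tends to zero. Lemma A.7 applies.

*Case (b).* Use Lemma A.6 with $J=\lceil4\ell\rceil$. With the constant $C$ of that lemma, put
$$t_n=\ell^{-3}\exp\{-2C(J^{1+s}/L)^{1/\gamma}\}.$$
Condition (A.9) holds because $n^2\,0.51^J\to0$. If $\gamma>1+s$, then $t_n=n^{-o(1)}$. If $\gamma=1+s$, then $t_n=n^{-8CL^{-1/\gamma}+o(1)}$. In both cases $n^{-a}=o(t_n)$ for the stated values of $L$, and Lemma A.7 applies.

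In case (a), and in case (b) with $a<1/2$, statement (3.2) contradicts each of (i) and (ii). This proves that $s>\max(1/4,\gamma-1)$ is necessary. Sufficiency follows from Theorem 3.1(b) and (4.1). □

**Proof. (Theorem 3.3)**

*Upper bounds.* Take $\Delta_n=n^{1/2-s'}$, with $s'<s$ close to $s$. Lemma A.4 and (A.6) give
$$\widehat\beta_n-\beta=O\big(n^{-2s'}+\sqrt{(\log\ell)/n}\big)\quad a.s.$$

Lemma A.4 and the bound on $\mathbb P(E_n^c)$ are uniform over $\mathcal M$. Condition on curves for which $E_n$ holds. The variable $\mathbf X^TQ(\mathbf m+\boldsymbol\epsilon)$ then has mean at most $\Delta_n^2$ in absolute value, and variance at most $Cn$. Also, $|Q\mathbf X|\ge|Q\boldsymbol\eta|-\Delta_n$, and $|Q\boldsymbol\eta|^2/\operatorname{Var}\eta$ is chi-square with at least $n-2N$ degrees of freedom. Chebyshev's inequality gives the uniform statement.

*Lower bound for $s\ge1/4$.* Take $\xi\sim\mu$, $m=g=0$, unit variances, and $\beta\in\{0,3n^{-1/2-\delta}\}$. The Kullback divergence between the two laws of the sample tends to zero, which proves the claim.

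*Lower bound for $s<1/4$.* We let the law of the curve depend on the regression operator. The matching in Step 1 is in the spirit of the moment-matching arguments for linear regression with unknown covariance in [14, 24].

*Step 1: parameters.* Take the field of Lemma A.5(c), and put
$$t=J^{-2}\Lambda^{-2s}\asymp n^{-(2sq+2)/(q-1)}.$$
Fix $q$ so large that $n^{-2s-\delta}=o(t)$. Then fix an even integer $R$ with $\sqrt nJ^{-sR}\to0$. Choose distinct positive numbers $\kappa_1,\dots,\kappa_R$ with sum at most $1/2$. There are real constants $a_1,\dots,a_R$ such that
$$h(x):=\frac{(x-1)^R}{\prod_{j\le R}(1+\kappa_jx)}=1+\sum_{j\le R}\frac{a_jx}{1+\kappa_jx}. \tag{A.10}$$
Indeed $h(0)=1$, so $(h(x)-1)/x$ is a proper rational function whose poles are simple and lie at the points $-1/\kappa_j$.

*Step 2: the prior.* For $\theta=(\theta_1,\dots,\theta_R)\in(\mathbb R^\Lambda)^R$, let $F_j$ be the field with coefficient vector $\theta_j$. Define
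$$w_\theta(x)=\exp\Big(-\frac12\sum_j\kappa_jF_j(x)^2\Big),\qquad Z(\theta)=\int w_\theta\,d\mu.$$
Draw $\theta$ from the prior $\pi$ with density proportional to $Z(\theta)^ne^{-|\theta|^2/2}$. Given $\theta$, draw $\xi_1,\dots,\xi_n$ independently, with density $w_\theta/Z(\theta)$ with respect to $\mu$.

The normalizing factors cancel, so the joint density is proportional to $e^{-|\theta|^2/2}\prod_iw_\theta(\xi_i)$. Let $\Phi=(f_a(\xi_i))_{i,a}$, so that $\mathbf K=\Phi\Phi^T$. Given the curves, the $\theta_j$ are therefore independent centered normal vectors with covariances $(I+\kappa_j\Phi^T\Phi)^{-1}$. In particular, given the curves,
$$(F_j(\xi_i))_{i\le n}\sim\mathcal N\big(0,\mathbf K(I+\kappa_j\mathbf K)^{-1}\big),\quad\text{independently in }j. \tag{A.11}$$

*Step 3: a set of high prior probability.* The conditional covariances of the $\theta_j$ are at most $I$. By Anderson's inequality, $\pi$ gives every closed symmetric convex set at least its standard Gaussian probability. Apply this to
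$$\mathcal C=\{\theta:\ |\theta_j|^2\le2\Lambda\ \text{ and }\ \sqrt t\,\|F_j\|_{1,L}\le J^{-1/4}\ \text{ for all }j\}.$$
Under the standard Gaussian law, Lemma A.5(a) gives $\sqrt t\,\mathbb E\|F_j\|_{1,L}\le CJ^{-1/2}$. Hence $\pi(\mathcal C)\to1$.

For $\theta\in\mathcal C$, Jensen's inequality and Lemma A.5(b) give
$$Z(\theta)\ge\exp\Big(-\sum_j\kappa_j\Big)>1/2.$$
So the density $w_\theta/Z(\theta)$ is at most $2$.

For such $\theta$, generate the curves by drawing from $\mu$ and accepting each draw $x$ with probability $w_\theta(x)$. With probability tending to one, uniformly on $\mathcal C$, the first $3n$ draws contain $n$ accepted ones. In that case $\mathbf K$ is a principal submatrix of the matrix in Lemma A.5(c). Under the joint law of Step 2, we therefore have
$$\mathbb P(\|\mathbf K-I\|\le J^{-s})\to1. \tag{A.12}$$

*Step 4: two hypotheses.* Let $a_j^+$ and $a_j^-$ be the positive and negative parts of $a_j$. Put
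$$f_\pm=\sum_j\sqrt{ta_j^\pm}\,F_j,\qquad v_+=1+t,\qquad v_-=1.$$
Under hypothesis $\pm$, given $\theta$ and the curves, draw independent $U_i\sim\mathcal N(f_\pm(\xi_i),v_\pm)$ and $U_i'\sim\mathcal N(0,1)$. Set
$$X_i=(U_i+U_i')/\sqrt2,\qquad Y_i=(U_i-U_i')/\sqrt2.$$
Given $\theta$, this is a normal model with
$$\beta_\pm=\frac{v_\pm-1}{v_\pm+1},\qquad g=\frac{f_\pm}{\sqrt2},\qquad m=\frac{(1-\beta_\pm)f_\pm}{\sqrt2}.$$
The variances of $\eta$ and $\epsilon$ are $(v_\pm+1)/2$ and $2v_\pm/(v_\pm+1)$. For $\theta\in\mathcal C$ and large $n$, both models belong to $\mathcal M$. Moreover, $\beta_+-\beta_-=t/(2+t)>2n^{-2s-\delta}$ for large $n$.

The curves have the same marginal law under the two mixtures. Given the curves, (A.11) shows that $(U_i)_{i\le n}$ is centered normal with covariance
$$A_\pm=v_\pm I+t\sum_ja_j^\pm\,\mathbf K(I+\kappa_j\mathbf K)^{-1}\ \ge I.$$
By (A.10), $A_+-A_-=t\,h(\mathbf K)$. On the event in (A.12),
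$$\|h(\mathbf K)\|_{HS}\le\sqrt n\,J^{-sR}\to0.$$
By (A.8), the total variation distance between the two mixtures tends to zero.

An estimator defines a test by choosing the nearer of $\beta_+$ and $\beta_-$. The two error probabilities of this test have sum at least $1-o(1)$. Each error implies $|\widetilde\beta_n-\beta|>n^{-2s-\delta}$. Since $\pi(\mathcal C)\to1$, the lower bound follows. □
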